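# On the Number of Graph Passes Needed for Subset Selection With Pairwise Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting a subset from billions of points is often modeled as maximizing total utility minus pairwise similarity. When even the subset exceeds one machine's memory, every look at the similarity graph is a distributed join. We ask how much each such pass is worth, and answer up to a factor below 1.6 in the error term.

For monotone objectives, the best approximation ratio achievable with $r$ passes lies between
$$\frac34-\frac1{32b_r^2}\qquad\text{and}\qquad\frac34-\frac1{51b_r^2},\qquad b_r=1,6,35,204,\dots$$
Each pass thus shrinks the gap to $3/4$ by a factor of about 34. A sampling rule that reads no similarities achieves $23/32$, which exceeds the worst-case ratio of centralized greedy. One pass achieves $0.749$. The algorithm selects exactly $k$ points, and no machine holds the subset. The same arguments determine, up to an additive constant, the number of distributed rounds needed to approximate the maximum directed cut within $1/2-\varepsilon$.

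## 1 Introduction

Large training sets are commonly reduced by choosing points that are useful and mutually dissimilar. Böther et al. [5] carry out this selection on 13 billion points without storing the subset on any one machine. Their bounding algorithm repeatedly joins the points with the neighbor graph and compares the results with a global threshold. These passes are expensive. Bounding takes about 20 hours on their largest dataset, and one ImageNet configuration needs 189 Grow steps. Their second algorithm, a partitioned greedy method, discards all edges between partitions.

Both designs raise the same question: *how much of the similarity graph does subset selection need?* We measure this in passes, and allow global statistics such as thresholds for free. Our contributions are as follows.

- We give an explicit $r$-pass algorithm with ratio $3/4-1/(32b_r^2)$. The guarantee is independent of the dataset size, the budget, the degrees and the range of the weights. It extends to bounded curvature and, in additive form, to non-monotone objectives.
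- We show that no $r$-pass algorithm beats $3/4-1/(51b_r^2)$. This holds even with unbounded messages and a coordinator that sees the whole input and broadcasts $o(n)$ bits. Hence our algorithm with $r+1$ passes has a better ratio than every algorithm with $r$ passes.
- We obtain the same exponential rate, from above and below, for maximum directed cut in the LOCAL model.

## 2 Prior Work

**Centralized selection.** Maximizing a monotone pairwise submodular function under a cardinality constraint is weighted maximum $k$-vertex cover with loops. Greedy achieves $1-1/e$ [14], and linear programming achieves $3/4$ [1]. Semidefinite programming achieves about $0.929$ [13, 17], which numerically matches the Unique Games hardness [2]. Accelerated gradient methods speed up relax-and-round algorithms for coverage [8]. For general monotone submodular functions of curvature $c$, the optimal value-oracle ratio is $1-c/e$ [19].

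**Distributed algorithms.** The guarantee stated for bounding in [5] is at most $1/2$, and none is given for the partitioned greedy method. Bui and Vu [6] treat general coverage, with memory per machine near-linear in the universe, which here contains the edge set.

*Table 1. Guarantees for monotone pairwise objectives.*

| Work | Resources | Ratio |
|---|---|---|
| Greedy [14] | centralized | $0.632$ |
| LP [1] / SDP [13, 17] | centralized | $0.75$ / $0.929$ |
| Böther et al. [5] | bounding, then greedy | at most $0.5$ |
| Bui and Vu [6] | $O(\varepsilon^{-2})$ rounds if $k=\Omega(n)$ | $0.632-\varepsilon$ |
| This paper | no pass | $0.71875$ |
| This paper | one pass | $0.7491$ |
| This paper | two passes | $0.74997$ |

**Local algorithms.** Our zero-pass rule is analogous to the oblivious directed-cut algorithms of Feige and Jozeph [9]. Yoshida [20] showed that LP integrality gaps govern constant-time algorithms for bounded-degree constraint satisfaction, so the limit $3/4$ is to be expected. Our subject is the ratio at each finite $r$.

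For directed cut, Kawarabayashi and Schwartzman [12] reach $1/2-\varepsilon$ in $O(1/\varepsilon)$ rounds; see [18] for streaming applications. A recent preprint [21] reaches $1/2-\varepsilon$ for unconstrained submodular maximization in a constant expected number of value-query rounds. Like ours, its analysis sums weighted first-order inequalities in a diagonal norm, and we claim no priority for fast convergence in the unconstrained case.

**Techniques.** Our iteration is a constrained relative of Chebyshev iteration [10]. Its coefficients were derived from the intended proof, in the spirit of performance estimation [7]. The hard instances combine Chebyshev lower bounds for linear equations [15], Gaussian graphs as used for cut problems [16], and correlation decay for local algorithms on trees [3].

**Limitations of prior methods.** We know of no earlier guarantee above $1-1/e$ for all budgets that uses the utilities alone. We also know of no earlier matching bounds on the value of a pass, for either problem.

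## 3 Subset Selection With Few Passes

Let $V$ be a set of $n$ points with utilities $u(v)$ and symmetric similarities $s(v,w)\ge0$. Two points are neighbors if their similarity is positive. After absorbing the balancing parameters of [5], the objective is
$$f(S)=\sum_{v\in S}u(v)-\sum_{\{v,w\}\subseteq S}s(v,w),\qquad |S|=k.$$
Let $W$ be the similarity matrix, with zero diagonal, and let $d(v)=\sum_w s(v,w)$.

**Definition 3.1 (Curvature).** An instance has *curvature at most* $c\in(0,1]$ if $d(v)\le c\,u(v)$ for all $v$. The case $c=1$ is exactly monotonicity.

Greedy is no better than $1-1/e$ on monotone instances. Take $k$ points $o_i$ of utility 1 and $k$ points $p_j$ of utility $(1-1/k)^{j-1}$, with $s(o_i,p_j)=u(p_j)/k$. Greedy may break ties so as to choose $p_1,\dots,p_k$. It then gets $k(1-(1-1/k)^k)$, while the $o_i$ have value $k$.

We work with inclusion probabilities. Put
$$K=\Big\{x\in[0,1]^V:\sum_v x_v=k\Big\},\qquad F(x)=u^\top x-\tfrac12x^\top Wx.$$
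Then $F(\mathbf 1_S)=f(S)$. Section 5 rounds any $x\in K$ to a $k$-set without expected loss and without reading the graph.

**Definition 3.2 ($r$-pass algorithm).** The points have IDs $1,\dots,n$. Each starts with its ID, the parameters $k$ and $c$, the table of all utilities, the multiset of its own similarities, and a shared random seed.

- In a *pass*, each point receives the full state of each neighbor, together with their similarity.
- A coordinator sees the instance and the seed, and may broadcast at any time.
- After $r$ passes, each point outputs its coordinate of a vector $x\in K$. The algorithm's value is $\mathbb E F(x)$.

Computation is unrestricted, but broadcasts must be *short*. That is, on any class of instances with boundedly many neighbors per point and with utilities and similarities from a fixed finite set, each seed allows only $2^{o(n)}$ broadcast transcripts, uniformly in the seed.

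Broadcasting $o(n)$ bits is short. Algorithms that output sets are included, as is every centralized algorithm that sees only the utilities. A Grow or Shrink step of [5] costs one pass and a short broadcast.

We write $\rho_r(c)$ for the supremum of the approximation ratios of $r$-pass algorithms on instances of curvature at most $c$.

## 4 Distributed Submodular Subset Selection

### 4.1 Selection From Utilities Alone

Taking the $k$ highest utilities can lose half the optimum, since those points may form duplicate pairs. For monotone instances we instead use
$$x_v=\operatorname{clip}_{[0,1]}\Big(\frac32-\frac{\lambda}{u(v)}\Big),$$
with $\lambda$ chosen so that $\sum_vx_v=k$. Points of utility zero are used only if the others run out. This rule has ratio $23/32$. It is the case $r=0$, $D=\operatorname{diag}(u)$ of the next algorithm.

### 4.2 Selection With $r$ Passes

Let $b_{-1}=0$, $b_0=1$ and $b_{j+1}=6b_j-b_{j-1}$, so that $b_r^2=\Theta((17+12\sqrt2)^r)$. For $0\le t\le r$, define
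$$\omega_t=\frac{b_{r-t}-b_{r-t-1}}{b_r},\qquad \theta_t=\frac{\omega_t}2+\sum_{j=t+1}^r\omega_j.$$
The weights $\omega_t$ are positive and sum to 1. For $r=2$ they are $(29,5,1)/35$. Fix a diagonal matrix $D$ with $D_v\ge d(v)$.

> **Algorithm 1.** Selection with $r$ passes.
>
> 1. $z^{-2}\gets0,\quad z^{-1}\gets0$
> 2. **for** $t=0,\dots,r$ **do**
> 3. $\qquad g^t\gets u-2Wz^{t-1}+D\big(z^{t-1}-z^{t-2}-\tfrac{\theta_t}2\mathbf 1\big)$
> 4. $\qquad x^t\gets\arg\max_{x\in K}\ (g^t)^\top x-\tfrac{\omega_t}4x^\top Dx$
> 5. $\qquad z^t\gets z^{t-2}+\omega_tx^t$
> 6. **return** $x=z^r+z^{r-1}=\sum_t\omega_tx^t$

The vectors $z^t$ accumulate the even and the odd proposals separately. Each proposal is penalized for similarity to the proposals of the other parity. Line 3 costs one pass when $t\ge1$, and line 4 needs one global threshold.

### 4.3 Theoretical Analysis

**Theorem 4.1.** *For arbitrary real utilities, Algorithm 1 returns $x\in K$ such that, for every set $T$ with $\mathbf 1_T\in K$,*
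$$F(x)\ \ge\ f(T)-\Big(\frac14+\frac1{32b_r^2}\Big)\,\mathbf 1_T^\top(D-W)\mathbf 1_T.$$
*The same holds with any nonempty compact convex $K\subseteq[0,1]^V$.*

The proof is in Appendix A. For $D=\operatorname{diag}(d)$, the last factor is the total similarity between $T$ and its complement. This form needs no monotonicity, so it also covers the centered utilities in the experiments of [5].

**Theorem 4.2.** *For all $r\ge0$ and $c\in(0,1]$,*
$$1-c\Big(\frac14+\frac1{32b_r^2}\Big)\ \le\ \rho_r(c)\ \le\ 1-c\Big(\frac14+\frac1{51b_r^2}\Big).$$
*The second inequality holds even for unit similarities and degrees bounded in terms of $r$ and $c$.*

For the first inequality, take any $D$ with $d(v)\le D_v\le c\,u(v)$ in Theorem 4.1. Then
$$\mathbf 1_T^\top(D-W)\mathbf 1_T\le c\sum_{v\in T}u(v)-2\sum_{\{v,w\}\subseteq T}s(v,w)\le c\,f(T).$$
Appendix B proves the second inequality.

With no pass, the guarantee is $1-9c/32$. This exceeds the general-purpose ratio $1-c/e$ at every curvature.

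### 4.4 Directed Cuts

The weight of the arcs leaving a set is a pairwise submodular function. Here $u(v)$ is the out-weight of $v$, and $s(v,w)$ is the total weight of the arcs between $v$ and $w$. In the randomized LOCAL model, each vertex initially knows its incident arcs, and exchanges messages with its neighbors in each round.

**Theorem 4.3.** *The best expected approximation ratio for weighted maximum directed cut in $r$ LOCAL rounds lies between*
$$\frac12-\frac1{16b_r^2}\qquad\text{and}\qquad\frac12-\frac1{51b_{r+1}^2}.$$
*Hence ratio $1/2-\varepsilon$ takes $\log_{17+12\sqrt2}(1/\varepsilon)\pm O(1)$ rounds.*

The proof is in Appendix C.

## 5 Implementing Thresholding and Rounding

**Thresholding.** Line 4 is solved by
$$x^t_v=\operatorname{clip}_{[0,1]}\frac{2(g^t_v-\lambda_t)}{\omega_tD_v},$$
with $\lambda_t$ chosen to make the sum $k$. If $D_v=0$, the coordinate is 1 when $g^t_v>\lambda_t$ and 0 when $g^t_v<\lambda_t$, and tied points share the remaining budget equally. The sum is monotone and piecewise linear in $\lambda_t$, with at most $2n$ breakpoints. Sorting and prefix sums therefore find $\lambda_t$.

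Only the thresholds and tie fractions are broadcast. They are determined by $k$ and by the number of points having each possible weighted, utility-labeled tree of walks of length at most $r+1$. On the classes in Definition 3.2 there are boundedly many such trees. So there are only polynomially many transcripts, and the broadcasts are short.

**Rounding.** We use pivotal sampling [4], a randomized form of pipage rounding [1]. Take two fractional coordinates and replace them by $(x_v+\delta,\,x_w-\delta)$. Here $\delta$ is one of the two extreme feasible values, chosen randomly with mean zero. At least one coordinate becomes integral, and $\mathbb EF$ increases by $s(v,w)\,\mathbb E\delta^2\ge0$.

Each machine repeats this until it holds at most one fractional coordinate, which it forwards up an aggregation tree. The total is the integer $k$, so the process ends at a $k$-set $S$ with $\mathbb Ef(S)\ge F(x)$. No similarity is read.

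**Computational complexity.** Count a real number as one word, and let $E$ be the edge set. The algorithm takes $O((r+1)n\log n+r|E|)$ operations. With $n^\delta$ words per machine, for any fixed $\delta>0$, standard sorting and prefix-sum primitives [11] give $O(r+1)$ MapReduce rounds.

## 6 Discussion

For worst-case guarantees, the utilities alone give most of what any constant number of passes can give. After one pass, less than $0.001$ remains to be gained. The exact error constant, between $1/51$ and $1/32$, remains open.

We report no experiments, and greedy may well score higher on typical data. We do not improve the centralized ratio. The impossibility result concerns neighbor passes with short broadcasts. It does not cover algorithms that build new graphs by pointer doubling, or that place a constant fraction of the points on one machine, as partitioned greedy can.

## References

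1. A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.
2. P. Austrin, A. Stanković. Global cardinality constraints make approximating some Max-2-CSPs harder. arXiv:1907.04165.
3. Á. Backhausz, B. Szegedy, B. Virág. Ramanujan graphings and correlation decay in local algorithms. *Random Struct. Algorithms*, 2015.
4. J.-C. Deville, Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.
5. M. Böther, A. Sebastian, P. Awasthi, A. Klimovic, S. Ramalingam. On distributed larger-than-memory subset selection with pairwise submodular functions. *MLSys*, 2025. arXiv:2402.16442.
6. T. Bui, H. T. Vu. Massively parallel maximum coverage revisited. arXiv:2411.11277.
7. Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.
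8. M. Fahrbach, M. Liaee, M. Zadimoghaddam. Accelerated relax-and-round for concave coverage problems. arXiv:2605.06900.
9. U. Feige, S. Jozeph. Oblivious algorithms for the maximum directed cut problem. *Algorithmica*, 2015.
10. G. Golub, R. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numer. Math.*, 1961.
11. M. Goodrich, N. Sitchinava, Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. *ISAAC*, 2011.
12. K. Kawarabayashi, G. Schwartzman. Adapting local sequential algorithms to the distributed setting. arXiv:1711.10155.
13. P. Manurangsi. A note on Max $k$-Vertex Cover: faster FPT-AS, smaller approximate kernel and improved approximation. *SOSA*, 2019.
14. G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.
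15. A. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.
16. R. O'Donnell, Y. Wu. An optimal SDP algorithm for Max-Cut, and equally optimal Long Code tests. *STOC*, 2008.
17. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
18. R. Saxena, N. Singer, M. Sudan, S. Velusamy. Streaming algorithms via local algorithms for maximum directed cut. arXiv:2411.18829.
19. M. Sviridenko, J. Vondrák, J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.*, 2017.
20. Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. *STOC*, 2011.
21. Unconstrained submodular maximization in a constant expected number of query rounds. arXiv:2612.46924.

## A Analysis of Algorithm 1

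*Proof of Theorem 4.1.* The output is a convex combination of points of $K$, so it lies in $K$. Let $y=\mathbf 1_T$ and $L=D-W$. The matrix $L$ is positive semidefinite by diagonal dominance. Define
$$\bar z^t=\tfrac12(z^t+z^{t-2}),\qquad e=z^r-z^{r-1},\qquad m=\sum_t\omega_t\theta_tx^t,$$
$$h^t=D\bar z^t+(2W-D)z^{t-1}+\tfrac{\theta_t}2D\mathbf 1.$$
Since $\sum_t\omega_t\theta_t=\frac12(\sum_t\omega_t)^2=\frac12$, we have $m\in[0,\frac12]^V$.

The objective in line 4 has gradient $u-h^t$ at $x^t$. Optimality gives $(u-h^t)^\top(x^t-y)\ge0$. Summing with weights $\omega_t$,
$$u^\top x-u^\top y\ \ge\ \sum_t\omega_t(h^t)^\top x^t-\Big(\sum_t\omega_th^t\Big)^{\!\top}y.\tag{1}$$

**The first sum.** Since $\omega_tx^t=z^t-z^{t-2}$, it telescopes:
$$\begin{aligned}\sum_t\omega_t(h^t)^\top x^t&=\tfrac12(z^r)^\top Dz^r+\tfrac12(z^{r-1})^\top Dz^{r-1}+(z^{r-1})^\top(2W-D)z^r+\tfrac12m^\top D\mathbf 1\\&=\tfrac12e^\top Le+\tfrac12x^\top Wx+\tfrac12m^\top D\mathbf 1.\end{aligned}\tag{2}$$
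The second line uses $4(z^{r-1})^\top Wz^r=x^\top Wx-e^\top We$.

**The second sum.** Write
$$h^t=\tfrac12(D+W)(\bar z^t+z^{t-1})+\tfrac12L(\bar z^t-3z^{t-1})+\tfrac{\theta_t}2D\mathbf 1.$$
We have $\bar z^t+z^{t-1}=\frac{\omega_t}2x^t+\sum_{j<t}\omega_jx^j$, and therefore $\sum_t\omega_t(\bar z^t+z^{t-1})=m$.

In $\sum_t\omega_t(\bar z^t-3z^{t-1})$, the coefficient of $z^j$ is

- $\frac12(\omega_j-6\omega_{j+1}+\omega_{j+2})=0$ for $0\le j\le r-2$;
- $\frac12\omega_{r-1}-3\omega_r=-1/(2b_r)$ for $j=r-1\ge0$;
- $\frac12\omega_r=1/(2b_r)$ for $j=r$.

Hence
$$\sum_t\omega_th^t=\tfrac12(D+W)m+\frac1{4b_r}Le+\tfrac14D\mathbf 1.\tag{3}$$

**Conclusion.** Substitute (2) and (3) into (1), and use $y^\top D\mathbf 1=y^\top Dy$:
$$F(x)\ge u^\top y-\tfrac14y^\top Dy+\Big[\tfrac12e^\top Le-\frac{e^\top Ly}{4b_r}\Big]+\tfrac12m^\top\big(D(\mathbf 1-y)-Wy\big).$$
By completing the square, the bracket is at least $-y^\top Ly/(32b_r^2)$.

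In the last term, a point $v\notin T$ contributes a nonnegative amount, because $D_v\ge(Wy)_v$. A point $v\in T$ contributes at least $-\frac14(Wy)_v$, because $m_v\le\frac12$. So the last term is at least $-\frac14y^\top Wy$. Finally,
$$u^\top y-\tfrac14y^\top(D+W)y=f(T)-\tfrac14y^\top Ly.\qquad\blacksquare$$

## B Limits of $r$-Pass Algorithms

Each point will have a hidden type with coordinates $0,\dots,r+1$. Its utility reveals coordinate 0, and each pass reveals at most one more. The good subset depends on all the coordinates. Put $\gamma_r=1/(101b_r^2)$.

### B.1 A Tridiagonal Matrix

**Lemma B.1.** *There are a symmetric tridiagonal matrix $J$, indexed by $0,\dots,r+1$, with $\|J\|\le1$, and a unit vector $\xi$ with $J\xi=-\xi$ and $\xi_0>0$, such that the block $J_*$ on indices $0,\dots,r$ satisfies*
$$0\prec J_*\prec I,\qquad (J_*^{-1})_{00}=8b_r^2\,\xi_0^2.$$

*Proof.* Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials, and put $C(\lambda)=\mathsf T_{r+1}(1-2\lambda)$. Then $C(0)=1$, and all zeros of $C$ lie in $(0,1)$. Since $b_r=\mathsf U_r(3)$, the identity $\mathsf T_{r+1}(t)^2-1=(t^2-1)\mathsf U_r(t)^2$ gives $C(-1)^2-1=8b_r^2$.

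Take the increasing nodes
$$\lambda_0=-1,\qquad \lambda_j=\tfrac12\Big(1-\cos\frac{j\pi}{r+1}\Big)\quad(1\le j\le r+1).$$
Then $C(\lambda_0)>0$, and $C(\lambda_j)=(-1)^j$ for $j\ge1$. Hence the weights
$$\nu_j\propto\Big(C(\lambda_j)\prod_{i\ne j}(\lambda_i-\lambda_j)\Big)^{-1}$$
are positive. Normalize them to a probability measure $\nu$.

If $h$ is a polynomial of degree at most $r$, then $\int Ch\,d\nu$ is a multiple of a divided difference of $h$ of order $r+1$, and so it vanishes. Thus $C$ is the orthogonal polynomial of degree $r+1$ for $\nu$.

Let $J$ be multiplication by $\lambda$ on $L^2(\nu)$, written in the basis of orthonormal polynomials starting with 1. It is tridiagonal, and its eigenvalues are the nodes. The eigenvalues of $J_*$ are the zeros of the orthogonal polynomial $C$, so $0\prec J_*\prec I$. Let $\xi$ be the normalized indicator of $\lambda_0$. Then $\xi_0=\sqrt{\nu_0}$.

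The polynomial $q=(1-C)/\lambda$ has degree $r$ and satisfies $\lambda q=1-C$. Therefore $J_*$ maps $q$ to the constant polynomial 1, and
$$(J_*^{-1})_{00}=\int q\,d\nu=\int q(1+C)\,d\nu=\int\frac{1-C^2}{\lambda}\,d\nu=\nu_0\big(C(-1)^2-1\big).\qquad\blacksquare$$

### B.2 A Distribution on Pairs of Types

A *type* is a vector $a=(a_0,\dots,a_{r+1})\in[Q]^{r+2}$, and $a_{\le t}$ denotes $(a_0,\dots,a_t)$. For a random pair $(a,a')$, a primed function is evaluated at $a'$. Let $M=0.49$ if $r=0$, and $M=1/4$ otherwise.

**Lemma B.2.** *For every $\eta>0$ there are an integer $Q$, a distribution $\mu$ on pairs of types with rational probabilities, and functions $\psi(a_0)\in[-M,M]$ and $\sigma(a)\in\{\pm\frac12\}$ such that:*

1. *$\mu$ is symmetric and has uniform marginals.*
2. *For $1\le t\le r$, the law of $a'_{\le t-1}$ given $a$ depends only on $a_{\le t}$.*
3. *$|\mathbb E\sigma|<\eta$ and $\Pr[\sigma=\sigma']<\eta$.*
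4. *Every function $\chi(a_{\le r})\in[-1,1]$ satisfies*
$$\mathbb E[\psi\chi]-\tfrac12\mathbb E[\chi\chi']<\mathbb E[\psi\sigma]-\gamma_r+\eta.$$

*Proof.* **Gaussian types.** Let $X\sim N(0,I)$ in $\mathbb R^{r+2}$. Let $X'=JX+Z$, where $Z\sim N(0,I-J^2)$ is independent of $X$. The pair $(X,X')$ is exchangeable, and $\xi^\top X'=-\xi^\top X$ almost surely. So $\sigma=\frac12\operatorname{sgn}(\xi^\top X)$ satisfies
$$\sigma'=-\sigma,\qquad\mathbb E\sigma=0,\qquad\mathbb E[X_0\sigma]=\xi_0/\sqrt{2\pi}.$$

Let $\chi$ be a function of $X_{\le r}$ with values in $[-1,1]$, and let $\beta=\mathbb E[\chi X_{\le r}]$. Since $0\prec J_*\prec I$, we can realize $X_{\le r}$ and $X'_{\le r}$ as $J_*^{1/2}Y+(I-J_*)^{1/2}Y_i$ for $i=1,2$, with $Y,Y_1,Y_2$ independent standard Gaussian vectors. Bessel's inequality gives
$$\mathbb E[\chi\chi']=\mathbb E\big[\mathbb E[\chi\mid Y]^2\big]\ge\|\mathbb E[\chi Y]\|^2=\beta^\top J_*\beta.$$
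Set $\tau=(8\sqrt{2\pi}\,b_r^2\xi_0)^{-1}$. Maximizing over $\beta$ and using Lemma B.1,
$$\mathbb E[\tau X_0(\chi-\sigma)]-\tfrac12\mathbb E[\chi\chi']\le\frac{\tau^2}2(J_*^{-1})_{00}-\frac{\tau\xi_0}{\sqrt{2\pi}}=-\frac1{32\pi b_r^2}.\tag{4}$$

**Truncation.** Since $8b_r^2\xi_0^2=(J_*^{-1})_{00}\ge1$, we have $\tau\le1/(4\sqrt\pi\,b_r)<1/(7b_r)$. Let $\psi$ be $\tau X_0$ clipped to $[-M,M]$, and put $\kappa=M/\tau$. Then $\kappa\ge3.43$ if $r=0$, and $\kappa\ge1.75\,b_r\ge10.5$ otherwise. With $\varphi$ the standard normal density,
$$\mathbb E|\psi-\tau X_0|\le2\tau\varphi(\kappa)/\kappa^2\le3\cdot10^{-5}/b_r^2.$$
Now $|\chi-\sigma|\le\frac32$ and $\frac1{32\pi}-\frac1{101}>4.5\cdot10^{-5}$. So with $\psi$ in place of $\tau X_0$, the left side of (4) is at most $-\gamma_r$.

**Discretization.** Split $\mathbb R$ into $Q$ intervals of equal Gaussian measure. Let $a_i$ and $a'_i$ index the intervals containing $X_i$ and $X'_i$. Property 1 is immediate. As $J$ is tridiagonal, $(X_{\le t},X'_{\le t-1})$ is a function of $(X_{\le t},Z)$. It is therefore independent of $X_{>t}$, which gives property 2 exactly.

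As $Q\to\infty$, we can approximate $\psi$ and $\sigma$ in $L^1$ by functions of $a_0$ and of $a$, respectively, with the required ranges. This gives properties 3 and 4, uniformly in $\chi$.

Finally, the distributions satisfying properties 1 and 2 form a rational polytope, because the marginals are fixed and uniform. Rational points are dense in it, and properties 3 and 4 survive a sufficiently small perturbation. ∎

### B.3 From Types to Graphs

Call $a_0$ the *color* of a point of type $a$. Given a typed graph $H$, let $G_N$ consist of $N$ disjoint copies of $H$, and let $\mathrm{vol}=\sum_vd(v)$ be its total degree. Fix a pool of IDs for each color. Assign each pool to the points of that color by an independent, uniformly random bijection.

A *rule* computes each $x_v\in[0,1]$ from the ID-labeled ball of radius $r$ around $v$. For a function $\zeta$ of the type, define
$$\Phi_\zeta(x)=\frac1{\mathrm{vol}}\Big(\sum_vd(v)\,\zeta_v\,(x_v-\tfrac12)-\sum_{\{v,w\}\in E}(x_v-\tfrac12)(x_w-\tfrac12)\Big).$$

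**Lemma B.3.** *Let $\mu$ be as in Lemma B.2, let $p(a_0)$ be positive rationals, and let $\eta>0$. There are a typed simple graph $H$ and a number $\Delta$ such that:*

- *Each point of type $a$ has degree $\Delta/p(a_0)$, and a fraction $\mu(a'\mid a)$ of its neighbors have type $a'$. The types of a uniformly random oriented edge have law $\mu$.*
- *For every fixed $\zeta$ and every family of $2^{o(N)}$ rules on $G_N$,*
$$\mathbb E\max_{\text{rules}}\Phi_\zeta(x)\le\max_\chi\Big(\mathbb E[\zeta\chi]-\tfrac12\mathbb E[\chi\chi']\Big)+\eta+o(1),$$
*where $\chi$ ranges over functions of $a_{\le r}$ with values in $[-\frac12,\frac12]$.*

*Proof.* **Construction.** Choose a large $\Delta$ such that all the numbers $k_{aa'}=\Delta\mu(a'\mid a)/p(a_0)$ are integers. Then choose $\Lambda$ such that all the numbers $n_a=\Lambda p(a_0)$ are integers exceeding every $k_{aa'}$.

Take two sides, each with $n_a$ points of each type $a$. Property 1 gives $n_ak_{aa'}=n_{a'}k_{a'a}$. So we can join left type $a$ to right type $a'$ by a simple biregular graph with degrees $k_{aa'}$ and $k_{a'a}$. All types have the same total degree, and the first claim follows.

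Passing to a covering graph preserves this claim. Consider the cover on $V(H)\times\mathbb Z_2^{E(H)}$ in which crossing an edge flips that edge's bit. A cycle in it projects to a closed non-backtracking walk that uses every edge an even number of times, so the girth at least doubles. Repeating this, we may assume that the girth exceeds $2r+1$. Every ball of radius $r$ then induces a tree.

**Means.** Let $w$ be a neighbor of $v$. We claim that, for $t\le r$, the colored depth-$t$ subtree at $v$ pointing away from $w$ is determined by $a(v)_{\le t}$ and $a(w)_{\le t-1}$. This is clear for $t=0$. For $t\ge1$, property 2 shows that $a(v)_{\le t}$ determines the multiset of prefixes $a_{\le t-1}$ among the neighbors of $v$. Remove the prefix of $w$, and apply induction to the remaining neighbors.

The same step at the root shows that the colored ball around $v$ depends only on $a(v)_{\le r}$. So does the law of the ID-labeled ball. Thus every rule has $\mathbb Ex_v=\frac12+\chi(a(v)_{\le r})$ for some $\chi$, and
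$$\mathbb E\Phi_\zeta(x)=\mathbb E[\zeta\chi]-\tfrac12\mathbb E[\chi\chi']-\frac1{\mathrm{vol}}\sum_{\{v,w\}\in E}\operatorname{Cov}(x_v,x_w).\tag{5}$$

**Covariances.** The IDs on one copy of $H$ are within total variation distance $O(1/N)$ of independent draws from the pools. Up to an $o(1)$ error in (5), we may treat them as independent, extending the rule arbitrarily to repeated IDs.

Reveal these IDs one at a time. Let $\delta_jx_v$ be the Doob martingale increment of $x_v$ when the ID of point $j$ is revealed. Then
$$\operatorname{Cov}(x_v,x_w)=\sum_j\mathbb E[\delta_jx_v\,\delta_jx_w].$$
For fixed $j$, the vector $(\delta_jx_v)_v$ is supported on the ball of radius $r$ around $j$, which is a tree.

On a tree of maximum degree at most $d_{\max}$, every real vector $y$ satisfies
$$\sum_{\{v,w\}\in E}|y_vy_w|\le\sqrt{d_{\max}}\sum_vy_v^2.$$
To see this, root the tree and bound each term by $\frac12(d_{\max}^{-1/2}y_{\text{parent}}^2+d_{\max}^{1/2}y_{\text{child}}^2)$. Consequently,
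$$\Big|\sum_{\{v,w\}\in E(H)}\operatorname{Cov}(x_v,x_w)\Big|\le\sqrt{d_{\max}}\sum_{v\in V(H)}\operatorname{Var}x_v\le\tfrac14\sqrt{d_{\max}}\,|V(H)|.$$
All degrees are $\Theta(\Delta)$, with constants depending only on $p$. For large $\Delta$, the last term of (5) is therefore at most $\eta+o(1)$ in absolute value.

**Many rules.** Swapping two IDs within a pool affects at most two copies of $H$, and so changes $\Phi_\zeta$ by $O(1/N)$. Revealing all IDs of $G_N$ in turn thus gives a martingale with $O(N)$ increments of size $O(1/N)$. By Azuma's inequality, $\Phi_\zeta$ exceeds its mean by $\varepsilon$ with probability $e^{-\Omega(\varepsilon^2N)}$. Since $\Phi_\zeta$ is bounded, a union bound over $2^{o(N)}$ rules completes the proof. ∎

We also need one identity. With unit similarities and utilities $u(v)=d(v)(\frac12+\zeta_v)+\lambda$, expanding around $\frac12\mathbf 1$ gives
$$F(x)=\mathrm{vol}\cdot\Big(\tfrac18+\tfrac12\mathbb E\zeta+\Phi_\zeta(x)\Big)+\lambda\sum_vx_v.\tag{6}$$

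### B.4 Completing the Proof of Theorem 4.2

Fix a small $\eta$ and apply Lemma B.2. Put $p=1/c-1/2-\psi$, so that $p\ge0.01$. After a small perturbation of $\psi$, we may assume that $p$ is rational.

Take $G_N$ from Lemma B.3, with unit similarities and utilities
$$u(v)=d(v)/c=d(v)\big(\tfrac12+\psi_v\big)+\Delta.$$
The instance has curvature $c$. Let $T=\{v:\sigma_v=\frac12\}$ and $k=|T|$.

Consider any $r$-pass algorithm and fix its seed. Utilities and degrees depend only on colors, so the initial knowledge of a point depends only on its ID. Each broadcast transcript therefore defines a rule. (Let the rule output 0 on balls that never occur with that transcript.) There are $2^{o(N)}$ transcripts.

Apply Lemma B.3 and property 4, and then average over the seed. Together with property 3, this gives
$$\mathbb E\Phi_\psi(x)\le\mathbb E[\psi\sigma]-\gamma_r+2\eta+o(1),\qquad\Phi_\psi(\mathbf 1_T)\ge\mathbb E[\psi\sigma]+\tfrac18-\tfrac\eta4.$$
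Both $x$ and $\mathbf 1_T$ sum to $k$. By (6), for large $N$,
$$\mathbb EF(x)\le f(T)-\big(\tfrac18+\gamma_r-3\eta\big)\mathrm{vol}.$$
Also $f(T)\le\sum_{v\in T}u(v)\le(\frac12+\eta)\,\mathrm{vol}/c$. Hence, for some assignment of IDs, the algorithm's expected value is at most
$$\Big(1-c\,\frac{1/8+\gamma_r-3\eta}{1/2+\eta}\Big)\mathrm{OPT}.$$
As $\eta\to0$, the factor tends to $1-c(\frac14+2\gamma_r)$. Since $2\gamma_r>1/(51b_r^2)$, a fixed small $\eta$ suffices. ∎

## C Directed Cuts

*Proof of Theorem 4.3.* **Algorithm.** Run Algorithm 1 with $K=[0,1]^V$ and $D=\operatorname{diag}(d)$. Line 4 separates over the vertices, so no coordinator is needed. Round the coordinates independently, which gives expected value $F(x)$. For an optimal set $T$,
$$\mathbf 1_T^\top(D-W)\mathbf 1_T=f(T)+f(V\setminus T)\le2\,\mathrm{OPT}.$$
Theorem 4.1 now gives ratio $\frac12-\frac1{16b_r^2}$.

**Impossibility.** Apply Lemmas B.2 and B.3 with $r+1$ in place of $r$, and with $p\equiv1$. Then $|\psi|\le\frac14$. Replace each edge of $G_N$ by two arcs, giving $v\to w$ the weight $\frac12+\psi_v-\psi_w\ge0$.

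The resulting similarities are 1, and
$$u(v)=d(v)\big(\tfrac12+\zeta_v\big),\qquad\zeta=\psi-\mathbb E[\psi'\mid a],\qquad\mathbb E\zeta=0.$$
IDs determine colors, and colors determine the arc weights. So an $r$-round LOCAL algorithm with fixed randomness is a rule of radius $r+1$.

Given $\chi(a_{\le r+1})\in[-\frac12,\frac12]$, put $\tilde\chi=\chi+\psi\in[-1,1]$. By the symmetry of $\mu$,
$$\mathbb E[\zeta\chi]-\tfrac12\mathbb E[\chi\chi']=\mathbb E[\psi\tilde\chi]-\tfrac12\mathbb E[\tilde\chi\tilde\chi']-\Big(\mathbb E\psi^2-\tfrac12\mathbb E[\psi\psi']\Big).$$
The term in parentheses is nonnegative by Cauchy–Schwarz. Property 4, Lemma B.3 and (6) therefore give
$$\mathbb EF(x)/\mathrm{vol}\le\tfrac18+\mathbb E[\psi\sigma]-\gamma_{r+1}+2\eta+o(1).$$

For $T=\{v:\sigma_v=\frac12\}$, property 3 and (6) give
$$f(T)/\mathrm{vol}=\tfrac18+\mathbb E[\psi(\sigma-\sigma')]-\tfrac12\mathbb E[\sigma\sigma']\ge\tfrac14+2\,\mathbb E[\psi\sigma]-\eta.$$
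Thus $\mathbb EF(x)\le\frac12f(T)-(\gamma_{r+1}-3\eta)\,\mathrm{vol}$ for large $N$.

The total arc weight is $\mathrm{vol}/2$, so $f(T)\le\mathrm{OPT}\le\mathrm{vol}/2$. For some assignment of IDs, the ratio is therefore at most $\frac12-2\gamma_{r+1}+6\eta$. For small $\eta$, this is below $\frac12-1/(51b_{r+1}^2)$. ∎
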